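# Asymptotics for Outlier Hypothesis Testing with a Growing Number of Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study outlier hypothesis testing under the generalized Neyman–Pearson criterion, following Zhou, Wei and Hero. Among $M$ sequences of length $n$, at most $T<M/2$ are outliers. All distributions and the number of outliers are unknown. The existing second-order result keeps $M$ fixed and is informative only when exactly $T$ outliers are present. We construct one test that is second-order optimal when $M$ is fixed, and also when $M$ grows at any rate, under a mild condition on the nominal majority. The number of outliers may grow and may be smaller than $T$. An overestimate of this number produces a new term of order $\sqrt n$, which we determine exactly and which has a phase transition at $M\asymp\sqrt n$. We also find the full tradeoff among the misclassification, false alarm and false reject exponents, for up to exponentially many sequences.

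## I. Introduction

Outlier hypothesis testing, introduced by Li, Nitinawarat and Veeravalli [3], asks which of $M$ sequences were not generated by the unknown distribution of the majority. Zhou, Wei and Hero [1], [2] required the misclassification and false alarm probabilities to decay with a common exponent $\lambda$ for all distributions. For fixed $M$, they obtained the second-order asymptotics and the exponent of the smallest false reject probability.

Three questions remain. First, what happens when $M$ grows with $n$? Second, what can be achieved when the number $t$ of outliers is below its upper bound $T$? In that case the false reject bound in [1, Theorem 1] tends to one, because a superset of the outlier set has limiting score zero. Third, what is the tradeoff when all three exponents may differ? The last question is posed in [1, Section III-C]. We address all three with a single test.

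### A. Main Contributions

Our main result is a pair of matching second-order bounds for growing $M$ and arbitrary anomalous distributions (Theorems 1 and 2). For example, let $t$ outliers share a distribution $P_{\rm A}$, and let $P_{\rm N}$ be the nominal distribution. The largest exponent compatible with false reject probability $\varepsilon$ then satisfies

$$n\lambda^*=nJ_{M-T-1}(P_{\rm A},P_{\rm N})-\log M-\sqrt{nV}\,\Phi^{-1}\big((1-\varepsilon)^{1/t}\big)-\sqrt n\,\Gamma+o(\sqrt n)$$

under the conditions of Corollary 1. Here $J$ is a generalized Jensen–Shannon divergence, $V$ is the variance of the log-likelihood ratio, and $\Gamma$ is given by a one-dimensional maximization. For one outlier and $T=\lceil M/2-1\rceil$, as in [1], the new constant $\Gamma$

- equals $\sqrt{2\chi^2(P_{\rm A}\|P_{\rm N})/\pi}$ when $1\ll M\ll\sqrt n$;
- is positive and depends on $\lim M/\sqrt n$ when this limit is finite and nonzero;
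- vanishes when $M\gg\sqrt n$.

Theorem 3 extends the fixed-$M$ result of [1] to every $t\le T$ and to unequal exponents. Theorem 4 gives the tradeoff among the three exponents.

To treat $t<T$, we count an incomplete list of true outliers as a false reject. Proposition 1 shows that some change of definitions is necessary, and that ours is immaterial at second order when $t=T$.

### B. Related Works

The closest works are [1], [2]. Li et al. [3] noted that universal exponential consistency is impossible for an unknown number of distinctly distributed outliers, and Proposition 1(a) is a variant of that observation. Diao, Wang and Zhou [4] gave achievable exponents for an unknown number of clustered outliers with $M$ fixed. Geiger et al. [5] let $M$ grow subexponentially and derived first-order results for a known number of identically distributed outliers. Wang [6] tested between two known distributions for one outlier among $e^{nR}$ sequences, and terms of the form $(D-R)^+$ appear there as well.

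At scale $n^{-1/2}$, locating $P_{\rm N}$ resembles inference on the null in Efron's Gaussian two-groups model [7], [8]. In particular, Wang, Chai and Gao [8] study confidence intervals under an unknown contamination proportion, and Roquain and Verzelen [7] obtain lower bounds by explaining the same data with two different nulls. Our problem requires the exact exponential cost of such a second explanation.

The fixed-$M$ arguments follow Gutman [9] and Zhou, Tan and Motani [10]. Trimming a likelihood ratio is in the spirit of Huber [11].

## II. Problem Formulation and Test Design

### A. Problem Formulation

Let $\mathcal X$ be an alphabet of size $k\ge2$ and $\mathcal P_n$ its set of length-$n$ types. We write $\|\cdot\|$ for the $\ell_1$ norm and $\langle\cdot,\cdot\rangle$ for the inner product on $\mathbb R^{\mathcal X}$. We use the standard bounds $|\mathcal P_n|\le(n+1)^{k-1}$ and

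$$(n+1)^{-k}e^{-nD(Q\|P)}\le P^n\{\text{type}=Q\}\le e^{-nD(Q\|P)}.$$

Fix $1\le T<M/2$. We observe independent sequences $x_1,\dots,x_M\in\mathcal X^n$, where $x_j$ is i.i.d. from $P_j$ and has type $\hat Q_j$. A *configuration* consists of an outlier set $\mathcal B\subseteq[M]$ of size $t\le T$ and full-support distributions such that $P_j=P_{\rm N}$ exactly for $j\in\mathcal N:=[M]\setminus\mathcal B$. Put

$$N=M-t,\qquad r=M-T-1,\qquad \Delta=M-T-t.$$

A possibly randomized test $\phi$ outputs a set of at most $T$ indices. If $\mathcal B\neq\emptyset$, the event $\phi\not\subseteq\mathcal B$ is a *misclassification*, and the *false reject* probability is

$$\zeta(\phi)=\mathbb P\{\phi\subsetneq\mathcal B\}.$$

If $\mathcal B=\emptyset$, the event $\phi\ne\emptyset$ is a *false alarm*.

Given $\lambda_0\ge\lambda>0$, set $\lambda_\emptyset=\lambda_0$ and $\lambda_{\mathcal B}=\lambda$ for $\mathcal B\neq\emptyset$. A test is *valid* if

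$$\mathbb P\{\phi\not\subseteq\mathcal B\}\le e^{-n\lambda_{\mathcal B}}\quad\text{for every configuration.}\tag{1}$$

By continuity, (1) extends to distributions without full support and to anomalous distributions equal to $P_{\rm N}$. Applying it to $\{1\}$ and $\{2\}$ bounds the false alarm probability by $2e^{-n\lambda}$, so no exponent pair is lost by assuming $\lambda_0\ge\lambda$.

For a given configuration, $\zeta^*$ is the infimum over valid tests of the false reject probability, averaged over the $M!$ relabelings of the sequences. A competing test may thus know $t$ and all distributions, but not the positions of the outliers.

### B. A Threshold-Based Test

The test uses two families of polynomial size. Let $W=|\mathcal P_n|^{-1}\sum_{Q\in\mathcal P_n}Q^n$. For a full-support distribution $P$, the first family is

$$\mathcal Q_n(P)=\big\{(1-\pi)U^n+\pi W:\ U\in\mathcal P_n\cup\{P\},\ \pi\in\{2^{-1},\dots,2^{-n},1/M\}\big\}.$$

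Each member $q$ satisfies

$$\log\frac{q(x_j)}{P^n(x_j)}\ge\max\Big\{\log\frac{(1-\pi)U^n(x_j)}{P^n(x_j)},\ nD(\hat Q_j\|P)+\log\pi-k\log(n+1)\Big\}.\tag{2}$$

For the second family, take $U\in\mathcal P_n$ and affine functions $L_0,L_1$ on $\mathbb R^{\mathcal X}$ with coefficients in $\{l/n:l\in\mathbb Z,\ |l|\le n^2\}$. For a sequence $x$ of type $Q$, put $y=\sqrt n(Q-U)$ and

$$\omega(Q)=(1-n^{1/3}\|Q-U\|)^+,\qquad h(x)=\frac{\omega(Q)}{e^{L_0(y)}+e^{L_1(y)}}+1-\omega(Q).\tag{3}$$

The family $\mathcal F_n$ consists of all functions $f=h/\max_{P'}\mathbb E_{P'^n}h$.

Define

$$A_i(P)=\max_{q\in\mathcal Q_n(P)}\ \min_{\mathcal A\subseteq[M]\setminus\{i\},\,|\mathcal A|=r}\ \sum_{j\in\mathcal A}\log\frac{q(x_j)}{P^n(x_j)},$$

$$B_i(P)=\max_{f\in\mathcal F_n}\Big\{\sum_{j\ne i}\log f(x_j)-r\log\mathbb E_{P^n}f\Big\}.$$

The scoring functions are the following infima over full-support $P$:

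$$S_i=\inf_P\big\{nD(\hat Q_i\|P)+\max\{0,A_i(P),B_i(P)\}\big\},\qquad S_0=\inf_P\max_{q\in\mathcal Q_n(P)}\sum_{j=1}^M\log\frac{q(x_j)}{P^n(x_j)}.$$

Let $\tau_n=12k\log(n+1)$. Index $i$ is *flagged* if

$$S_i>n\lambda+\log M+\tau_n$$

and, in the case $\lambda_0>\lambda$, also $S_0>n\lambda_0+\tau_n$. The test $\Psi_n$ outputs the flagged indices, keeping the first $T$ if there are more. Its false reject probability is invariant under relabeling.

### C. Discussions

The score $S_i$ measures how hard it is to explain sequence $i$ as nominal. The terms $A_i(P)$ and $B_i(P)$ collect evidence from the other sequences against the candidate nominal distribution $P$. The first is a sum of the $r$ smallest terms and needs no search over subsets. The second is needed only when $M$ is at least of order $\sqrt n$.

In [1], a misclassification is the event $\phi\notin\{\mathcal B,\emptyset\}$ and a false reject is the event $\phi=\emptyset$. We call these the *original definitions*. They agree with ours when $T=1$.

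**Proposition 1.** *Under the original definitions:*

*(a) if $1\le t<T$, every valid test has false reject probability at least $1-2e^{-n\lambda}$;*

*(b) if $t=T$, the smallest false reject probability is within $e^{-n\lambda}$ of $\zeta^*$.*

*Proof.* (a) Add an outlier whose distribution tends to $P_{\rm N}$. The output $\mathcal B$ is then a misclassification, so continuity gives $\mathbb P\{\phi=\mathcal B\}\le e^{-n\lambda}$.

(b) A test valid under the original definitions satisfies (1). Conversely, a test satisfying (1) becomes valid under the original definitions once outputs of size below $T$ are replaced by $\emptyset$. In either direction, the false reject probability increases by at most a misclassification probability. ∎

## III. Main Results

### A. Preliminaries

Define

$$J_r(Q,U)=\min_P\{D(Q\|P)+rD(U\|P)\},\qquad \sigma(Q)=\sqrt{\chi^2(Q\|P_{\rm N})}.$$

Let $Z$ be a standard Gaussian variable with cdf $\Phi$. Let $H$ be the binary entropy function and $\mathrm s(z)=1/(1+e^{-z})$.

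For $\alpha\in[1/2,1)$ and $a\ge0$, put $w_a(z)=\mathrm s(az+b)$, where $b=b(a)$ is determined by $\mathbb Ew_a(Z)=\alpha$. Set

$$u(a)=\frac{\mathbb E[Zw_a(Z)]}{\alpha},\qquad v(a)=\frac{\alpha u(a)}{1-\alpha},$$

$$K(a)=H(\alpha)-\mathbb EH(w_a(Z))-\frac{\alpha u(a)^2+(1-\alpha)v(a)^2}{2}.$$

The new second-order constant is

$$\Gamma(\sigma,\alpha,\gamma)=\sup_{a\ge0}\{\sigma u(a)-\gamma K(a)\},\tag{4}$$

with $\Gamma=0$ if $\alpha=1$ or $\gamma=\infty$.

In the *growing regime*, $P_{\rm N}$ is fixed, while $M$, $T$, $t\ge1$ and the anomalous distributions may depend on $n$. We assume

$$\Delta\to\infty,\qquad \log(M/\Delta)=o(n).\tag{5}$$

This holds for every $T<M/2$ whenever $M\to\infty$ and $\limsup t/M<1/2$. Passing to subsequences, we also assume

$$r/N\to\alpha\in[1/2,1],\qquad N/\sqrt n\to\gamma\in[0,\infty].$$

Finally, let

$$\Lambda_n(Q)=nJ_r(Q,P_{\rm N})-\log M-\sqrt n\,\Gamma(\sigma(Q),\alpha,\gamma),\qquad F_n(z)=\mathbb P\Big\{\min_{i\in\mathcal B}\Lambda_n(\hat Q_i)\le z\Big\}.$$

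### B. Second-Order Asymptotics

In this subsection the exponents may depend on $n$, with $\liminf\lambda>0$. We begin with achievability.

**Theorem 1.** *(a) The test $\Psi_n$ is valid for all $n$, $M$, $T$ and $\lambda_0\ge\lambda>0$.*

*(b) In the growing regime with $\lambda_0=\lambda$, for every $\delta>0$,*

$$\zeta(\Psi_n)\le F_n(n\lambda+\delta\sqrt n)+o(1).$$

The proof is in Appendix B.

Formula (4) has a simple interpretation. An explanation in which a true outlier is nominal has $T-t+1$ unused outlier labels. It can assign them to the nominal sequences that least resemble this outlier. The average of the remaining sequences then moves towards the outlier, which gains $\sqrt n\,\sigma u$ in log-likelihood. The split makes the two groups atypical, which costs $NK$. Gain and cost have the same order when $N\asymp\sqrt n$.

For a common anomalous distribution, the bound is explicit.

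**Corollary 1.** *In the growing regime with $\lambda_0=\lambda$, let all outliers have a fixed distribution $P_{\rm A}$. Assume $\log t=o(\sqrt n)$ and $\limsup n^{-1}\log M<D(P_{\rm A}\|P_{\rm N})$. For $\varepsilon\in(0,1)$ and $V=\mathrm{Var}_{P_{\rm A}}[\log(P_{\rm A}/P_{\rm N})]$, put*

$$n\lambda_n(\varepsilon)=\Lambda_n(P_{\rm A})-\sqrt{nV}\,\Phi^{-1}\big((1-\varepsilon)^{1/t}\big).$$

*For every $\delta>0$, the choice $\lambda=\lambda_n(\varepsilon)-\delta/\sqrt n$ gives $\limsup\zeta(\Psi_n)<\varepsilon$.*

The proof is in Appendix C. The converse shows that no valid test does better, even one designed for the true distributions.

**Theorem 2.** *In the growing regime with $\lambda_0=\lambda$, for every $\delta>0$,*

$$\zeta^*\ge F_n(n\lambda-\delta\sqrt n)-o(1).$$

*In the setting of Corollary 1, $\lambda^*:=\sup\{\lambda:\zeta^*\le\varepsilon\}$ therefore satisfies $n\lambda^*=n\lambda_n(\varepsilon)+o(\sqrt n)$.*

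The proof is in Appendix D. By Proposition 1, the same limits hold under the original definitions when $t=T$.

The condition $\Delta\to\infty$ cannot be dropped. Suppose $\Delta$ is fixed and all outliers follow $P_{\rm A}$. Switching $\Delta$ nominal sequences to $P_{\rm A}$ gives a configuration in which $P_{\rm A}$ is nominal and the output $\mathcal B$ is a misclassification. By the strong converse to Stein's lemma, $\zeta^*\to1$ for fixed $\lambda>\Delta D(P_{\rm N}\|P_{\rm A})$. For suitable distributions, this threshold is below $D(P_{\rm A}\|P_{\rm N})$.

The same test is optimal for fixed $M$. Let $\mathcal S=\{\mathcal C\subseteq[M]:|\mathcal C|\in\{0,T\}\}$. As in [1], [3], put

$$G_{\mathcal C}(\mathbf Q)=\sum_{j\notin\mathcal C}D(Q_j\|\bar Q_{\mathcal C})=\min_P\sum_{j\notin\mathcal C}D(Q_j\|P),$$

where $\bar Q_{\mathcal C}$ is the average of $(Q_j)_{j\notin\mathcal C}$. Let $(Z_{\mathcal C})$ be centered jointly Gaussian variables with the covariances of the sums $\sum_{j\notin\mathcal C}\log(P_j/\bar P_{\mathcal C})(X_j)$, for independent $X_j\sim P_j$. Define

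$$\tilde F_n(\eta)=\mathbb P\big\{G_{\mathcal C}(\mathbf P)+Z_{\mathcal C}/\sqrt n\le\lambda_{\mathcal C}+\eta\ \text{ for some }\mathcal C\in\mathcal S\text{ with }\mathcal C\not\supseteq\mathcal B\big\}.$$

**Theorem 3.** *Fix $M$, $T$ and a configuration with $1\le t\le T$. There is a constant $C$ such that, for all large $n$,*

$$\tilde F_n\Big(-\frac{C\log n}{n}\Big)-\frac C{\sqrt n}\le\zeta^*\le\zeta(\Psi_n)\le\tilde F_n\Big(\frac{C\log n}{n}\Big)+\frac C{\sqrt n}.$$

The proof is in Appendix E. Every $G_{\mathcal C}(\mathbf P)$ appearing in $\tilde F_n$ is positive, since the complement of $\mathcal C$ contains both an outlier and a nominal index. The bounds are therefore informative for every $t$.

### C. Large Deviations

Define

$$\mathcal I_\eta(\mathbf Q)=\bigcap\{\mathcal C\in\mathcal S:G_{\mathcal C}(\mathbf Q)\le\lambda_{\mathcal C}+\eta\},$$

where an empty intersection equals $[M]$.

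**Theorem 4.** *Fix $\lambda_0\ge\lambda>0$, $t\ge1$, and the nominal and anomalous distributions. In each case below, $-\frac1n\log\zeta^*$ and $-\frac1n\log\zeta(\Psi_n)$ both converge to $E$.*

*(a) If $M$ and $T$ are fixed,*

$$E=\min\Big\{\sum_{j=1}^MD(Q_j\|P_j):\ \mathcal I_0(\mathbf Q)\subsetneq\mathcal B\Big\}.$$

*(b) If $M\to\infty$ and $\frac1n\log M\to R\in[0,\infty)$, then for any $t\le T<M/2$,*

$$E=\min\Big\{\sum_{i\in\mathcal B}D(Q_i\|P_i):\ \min_{i\in\mathcal B}D(Q_i\|P_{\rm N})\le\lambda+R\ \text{ or }\ \sum_{i\in\mathcal B}\big(D(Q_i\|P_{\rm N})-R\big)^+\le\lambda_0\Big\}.$$

*Under the original definitions, with $M$ fixed and $t=T$, the optimal exponent is the minimum in (a) with the constraint replaced by $|\mathcal I_0(\mathbf Q)|<T$.*

The proof is in Appendix F. The last statement, together with Proposition 1(a), answers the question in [1, Section III-C] in its original form.

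## IV. Conclusion

We determined second-order limits of outlier hypothesis testing for fixed and growing numbers of sequences, including the exact cost of overestimating the number of outliers. We also obtained the tradeoff among the three exponents. The case in which $M\to\infty$ but (5) fails remains open, as does the order of the remainder in the expansion of $n\lambda^*$.

## Appendix A: Auxiliary Results

Throughout, $C$ denotes constants independent of $n$ and of the data, and $n$ is large.

For a distribution $Q$, write $Q/P_{\rm N}=1+\sigma(Q)\psi$, where $\psi$ has mean zero and variance one under $P_{\rm N}$. Such functions $\psi$ are uniformly bounded. Since $\log z\le z-1$,

$$D(Q\|P)\ge D(Q\|P_{\rm N})-\sigma(Q)\langle\psi,P-P_{\rm N}\rangle\ge D(Q\|P_{\rm N})-C\|P-P_{\rm N}\|.\tag{6}$$

The minimizer in $J_r(Q,U)$ is $\bar P=(Q+rU)/(r+1)$. Hence $J_r(Q,U)=D(Q\|U)-(r+1)D(\bar P\|U)$, and its gradient in $U$ is $r\log(U/\bar P)$. As $n,r\to\infty$, uniformly in $Q$ and in bounded $y$ with zero sum, we obtain

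$$J_r(Q,P_{\rm N})=D(Q\|P_{\rm N})-\frac{\sigma(Q)^2}{2r}+O(r^{-2}),\tag{7}$$

$$nJ_r(Q,P_{\rm N}+y/\sqrt n)=nJ_r(Q,P_{\rm N})-\sqrt n\,\sigma(Q)\langle\psi,y\rangle+o(\sqrt n).\tag{8}$$

For $j\in\mathcal N$, put $Y_j=\sqrt n(\hat Q_j-P_{\rm N})$ and $Z_j=\langle\psi,Y_j\rangle$. The $Y_j$ are i.i.d., have bounded fourth moments, and converge in law to a Gaussian vector. If $N\to\infty$, Chebyshev's inequality shows that their empirical measure converges weakly in probability, with empirical second moment bounded with probability tending to one. It therefore converges in probability in the Wasserstein-1 distance.

Consequently there are events $\mathcal G_n$, determined by the nominal sequences, with $\mathbb P(\mathcal G_n)\to1$, on which

$$\frac1N\sum_{j\in\mathcal N}\|Y_j\|^2\le C,\qquad\frac1N\sum_{j\in\mathcal N}F(Z_j)\to\mathbb EF(Z)\tag{9}$$

for every Lipschitz $F$, uniformly in $\psi$ and in the data.

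**Lemma 1.** *Let $c=c(a)=a-u(a)-v(a)$ and $\bar u(\alpha)=\Phi'(\Phi^{-1}(\alpha))/\alpha$.*

*(a) The function $c$ takes every value in $[0,\infty)$. The function $\Gamma$ is Lipschitz in $\sigma$ and satisfies*

$$0\le\Gamma(\sigma,\alpha,\gamma)\le\Gamma(\sigma,\alpha,0)=\sigma\bar u(\alpha).$$

*It is positive when $\sigma>0$, $\alpha<1$ and $\gamma<\infty$. It tends to zero as $\gamma\to\infty$ or $\alpha\to1$.*

*(b) Put*

$$g(z)=\frac{1-w_a(z)}{1-\alpha}e^{vz+v^2/2},\qquad\ell(\theta)=\log\mathbb Eg(Z+\theta).$$

*Then $g$ is bounded and $\log g$ is concave and Lipschitz. For all $\theta$, we have $\ell(\theta)\le0$ and*

$$\mathbb E\log g(Z)-\alpha\ell(\theta)\ge K+\alpha c(\theta-u)-\alpha c^2/2.\tag{10}$$

*Proof.* (a) Write $w=w_a(Z)$. Gaussian integration by parts gives $\alpha u=a\mathbb E[w(1-w)]$. Thus $c=a\,\mathrm{Var}(w)/(\alpha(1-\alpha))$, which is positive for $a>0$. Differentiating in $a$ under the constraint $\mathbb Ew=\alpha$ gives

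$$\alpha u'=\mathbb E[w(1-w)(Z+b')^2]>0,\qquad K'=\alpha cu'.$$

So $u$ and $K$ increase strictly from zero. As $a\to\infty$, $w_a$ tends to the indicator of $\{z>-\Phi^{-1}(\alpha)\}$. Hence $u\uparrow\bar u(\alpha)$ and $c\to\infty$. This gives the range of $c$, the Lipschitz property and the bounds on $\Gamma$.

The objective in (4) has derivative $u'(\sigma-\gamma\alpha c)$, which proves positivity. For any $a_0>0$ and large $\gamma$, the objective is negative on $[a_0,\infty)$, so $\Gamma\le\sigma u(a_0)$. Finally, $\bar u(\alpha)\to0$ as $\alpha\to1$.

(b) The function $1/g$ is proportional to $e^{-vz}+e^{(a-v)z+b}$, with $0\le v\le a$. This gives the stated properties of $g$. Convolutions of log-concave functions are log-concave [12], so $\ell$ is concave.

The derivative $\ell'(\theta)$ is the mean of the density proportional to $g(z)\Phi'(z-\theta)$, minus $\theta$. At $\theta=-v$, this product equals $(1-w_a)\Phi'/(1-\alpha)$, which has mass one and mean $-v$. Thus $\ell(-v)=\ell'(-v)=0$, and $\ell\le0$.

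At $\theta_*=a-v=u+c$, the identity $(1-w_a)e^{az}=e^{-b}w_a$ makes the product proportional to $w_a\Phi'$. It yields

$$\ell'(\theta_*)=-c,\qquad\ell(\theta_*)=\log\frac\alpha{1-\alpha}-b+\frac{v^2-\theta_*^2}2.$$

Also $\mathbb E\log(1-w)=-\mathbb EH(w)-\alpha(au+b)$. Substitution gives

$$\mathbb E\log g(Z)-\alpha\ell(\theta_*)=K+\alpha c^2/2.$$

The tangent bound $\ell(\theta)\le\ell(\theta_*)-c(\theta-\theta_*)$ now proves (10). ∎

**Lemma 2.** *Assume (5) and fix $\kappa>0$. There are events $\mathcal H_n$ with $-\frac1n\log\mathbb P(\mathcal H_n^c)\to\infty$ on which the following holds. For each $P$ with $\|P-P_{\rm N}\|>\kappa$, some $q\in\mathcal Q_n(P)$ satisfies*

$$\sum_{j\in\mathcal A}\log\frac{q(x_j)}{P^n(x_j)}\ge\frac{n\Delta\kappa^2}{20}\quad\text{whenever }|\mathcal A\cap\mathcal N|\ge\Delta.$$

*In particular, $A_i(P)\ge n\Delta\kappa^2/20$ for all $i\in\mathcal B$.*

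*Proof.* Let $\mathcal H_n$ be the event that fewer than $\Delta/2$ nominal indices have $\|\hat Q_j-P_{\rm N}\|>\kappa/2$. By Pinsker's inequality and a union bound,

$$\mathbb P(\mathcal H_n^c)\le\Big(\frac{2eM}\Delta(n+1)^ke^{-n\kappa^2/8}\Big)^{\lceil\Delta/2\rceil},$$

which decays superexponentially by (5).

Choose $U=P$ and a power of two $\pi\in[\Delta/(4M),\Delta/(2M)]$, as (5) permits. By (2), each summand is at least $-\Delta/M$. On $\mathcal H_n$, at least $\Delta/2$ summands are at least $n\kappa^2/8-o(n)$. This proves the bound. For $i\in\mathcal B$, each set in the definition of $A_i$ contains at least $r-(t-1)=\Delta$ nominal indices. ∎

Randomly relabeling the inputs of a test preserves validity and averages its false reject probability. In converse proofs we may therefore assume that the test is *symmetric*, meaning equivariant in law under relabeling.

**Lemma 3.** *Let $\phi$ be valid and symmetric, and let $\mathcal D\subseteq\mathcal B$ have fixed size $d\ge1$. Uniformly in $M$ and in the types $(Q_i)_{i\in\mathcal D}$,*

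$$\mathbb P\{\phi\not\subseteq\mathcal B\setminus\mathcal D\mid\hat Q_i=Q_i,\ i\in\mathcal D\}\le\frac dn+\exp\Big(\sum_{i\in\mathcal D}\big(nD(Q_i\|P_{\rm N})-\log M\big)^+-n\lambda_{\mathcal B\setminus\mathcal D}+C\log n\Big).$$

*Proof.* Denote the event by $\mathcal E$ and the conditional law by $\mathbb P'$. Let $\mathbb P_0$ be the configuration in which the indices in $\mathcal D$ are made nominal. Conditioning $\mathbb P_0$ on the same types also gives $\mathbb P'$.

Put $p_i=P_{\rm N}^n\{\text{type}=Q_i\}$ and $\xi=\prod_in(d+Np_i)$. Let $\Xi$ count the injections $\mathcal D\to\mathcal N\cup\mathcal D$ that send each $i$ to a sequence of type $Q_i$. Under $\mathbb P'$, the expected number of sequences of type $Q_i$ in $\mathcal N\cup\mathcal D$ is at most $d+Np_i$. Markov's inequality therefore gives $\mathbb P'\{\Xi>\xi\}\le d/n$.

There are at least $N^d$ injections, so symmetry and (1) give

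$$\mathbb P'(\mathcal E\cap\{\Xi\le\xi\})\prod_i(Np_i)\le\mathbb E_0[\Xi\,\mathbf 1_{\mathcal E}\mathbf 1\{\Xi\le\xi\}]\le\xi e^{-n\lambda_{\mathcal B\setminus\mathcal D}}.$$

Now use $Np_i\ge\frac M2(n+1)^{-k}e^{-nD(Q_i\|P_{\rm N})}$. ∎

## Appendix B: Proof of Theorem 1

### 1) Validity

Let $i$ be nominal, so that at least $r$ other indices are nominal. Taking $\mathcal A$ to be a fixed set of $r$ such indices gives $\mathbb Ee^{A_i(P_{\rm N})}\le|\mathcal Q_n(P_{\rm N})|$. Every $f\in\mathcal F_n$ has expectation at most one under every i.i.d. law, so $\mathbb Ee^{B_i(P_{\rm N})}\le|\mathcal F_n|$.

Both quantities are independent of $x_i$, and $\mathbb Ee^{nD(\hat Q_i\|P_{\rm N})}\le|\mathcal P_n|$. Since $|\mathcal Q_n(P)|\le(n+1)^{k+1}$ and $|\mathcal F_n|\le(n+1)^{7k+5}$, we obtain $\mathbb Ee^{S_i}\le e^{\tau_n}$.

By Markov's inequality and a union bound, some nominal index is flagged with probability at most $e^{-n\lambda}$. If $\mathcal B=\emptyset$, then also $\mathbb Ee^{S_0}\le e^{\tau_n}$. This proves (a).

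### 2) Reduction of part (b)

Work on the event

$$\mathcal G_n\cap\mathcal H_n\cap\Big\{\min_{j\in\mathcal B}\Lambda_n(\hat Q_j)>n\lambda+\delta\sqrt n\Big\}.$$

Since $\Lambda_n(Q)+\log M\le nD(Q\|P_{\rm N})\le Cn$, every outlier has $D(\hat Q_j\|P_{\rm N})\ge\lambda$. By (6), we may fix the constant $\kappa$ in Lemma 2 so small that

$$\|\hat Q_j-P_{\rm N}\|\ge\kappa,\qquad D(\hat Q_j\|P)\ge D(P_{\rm N}\|P)+\kappa\tag{11}$$

for all $j\in\mathcal B$ and $\|P-P_{\rm N}\|\le\kappa$.

Fix $i\in\mathcal B$, put $Q=\hat Q_i$, and let $\Omega(P)$ be the expression minimized in $S_i$. We shall prove, uniformly in the data, $i$ and $P$, that

$$\Omega(P)\ge nJ_r(Q,P_{\rm N})-\sqrt n\,\Gamma(\sigma(Q),\alpha,\gamma)-o(\sqrt n).\tag{12}$$

Then all outliers are flagged, and (b) follows. For uniformity it suffices to consider an arbitrary sequence of choices and to pass to a subsequence on which $\sigma(Q)\to\sigma$.

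Lemma 2 proves (12) for $\|P-P_{\rm N}\|>\kappa$, so assume $\|P-P_{\rm N}\|\le\kappa$. Choose $U\in\mathcal P_n$ with $\|U-P_{\rm N}\|\le k/n$, and let $q=(U^n+W)/2$. Then $q\ge P_{\rm N}^n/C$. By (2) and (11),

$$\log\frac{q(x_j)}{P^n(x_j)}\ge\begin{cases}n\langle\hat Q_j,\log(P_{\rm N}/P)\rangle-C,&j\in\mathcal N,\\ n\langle P_{\rm N},\log(P_{\rm N}/P)\rangle+n\kappa/2,&j\in\mathcal B.\end{cases}$$

Let $\mathcal A$ be a minimizing set for this $q$. Put $\bar Y=r^{-1}\sum_{j\in\mathcal A\cap\mathcal N}Y_j$ and $\bar Q=P_{\rm N}+\bar Y/\sqrt n$. By (9), $\|\bar Y\|\le C$, and hence $nD(\bar Q\|P_{\rm N})\le C$. Summing over $\mathcal A$ gives

$$A_i(P)\ge nrD(\bar Q\|P)+\frac{n\kappa}2|\mathcal A\cap\mathcal B|-CM.\tag{13}$$

### 3) The case $\gamma=0$

Here $M=o(\sqrt n)$, so (8) and (13) give

$$\Omega(P)\ge nJ_r(Q,P_{\rm N})-\sqrt n\,\sigma\langle\psi,\bar Y\rangle+\frac{n\kappa}2|\mathcal A\cap\mathcal B|-o(\sqrt n).$$

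This implies (12) if $\mathcal A$ meets $\mathcal B$. Otherwise, for every fixed $z$, (9) gives

$$\langle\psi,\bar Y\rangle\le z+\frac1r\sum_{j\in\mathcal N}(Z_j-z)^+\longrightarrow z+\frac{\mathbb E(Z-z)^+}\alpha.$$

The infimum of the limit over $z$ is $\bar u(\alpha)$, or zero if $\alpha=1$. Lemma 1(a) now yields (12).

### 4) The case $\gamma>0$

Write $P=P_{\rm N}+y/\sqrt n$ and $\theta=\langle\psi,y\rangle$. By (13) and Pinsker's inequality,

$$A_i(P)\ge\frac r2\|y-\bar Y\|^2-CM.$$

Both $M$ and $\sqrt n$ are $O(r)$. By (6), there is thus a constant $\rho$ such that $\Omega(P)\ge nD(Q\|P_{\rm N})$ whenever $\|y\|>\rho$. It remains to treat $\|y\|\le\rho$.

Fix $\alpha'\in[1/2,1)$ with $\alpha'\le\alpha$, and a finite $\gamma'\in(0,\gamma]$. Apply Lemma 1 with parameter $\alpha'$, choosing $a$ so that $\alpha'c(a)=\sigma/\gamma'$. With $U$ as above, define for sequences of type $Q'$

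$$h^*=\omega(Q')\,g(\sqrt n\langle\psi,Q'\rangle)+1-\omega(Q').$$

This function has the form (3) with bounded real coefficients. Rounding them changes $\log h^*$ by $O(n^{-1/2})$ uniformly, and hence changes the expression in $B_i$ by $o(N)$. We may therefore calculate with $h^*$.

We claim that, uniformly over all $P'$,

$$\mathbb E_{P'^n}h^*=\omega(P')e^{\ell(\sqrt n\langle\psi,P'\rangle)}+1-\omega(P')+o(1).\tag{14}$$

Indeed, $g$ is bounded and the random type satisfies $\mathbb E|\omega(\hat Q)-\omega(P')|\le n^{1/3}\sqrt{k/n}$. If $\omega(P')>0$, then $\mathrm{Var}_{P'}\psi=1+o(1)$. Since $g$ is bounded and unimodal, it has bounded variation, and the Berry–Esseen theorem gives (14).

It follows that $\mu:=\max_{P'}\mathbb E_{P'^n}h^*\le1+o(1)$. Since $\omega(P)\to1$ and $\theta$ is bounded, it also follows that $\log\mathbb E_{P^n}h^*=\ell(\theta)+o(1)$.

For outliers, (11) gives $h^*(x_j)=1$. For nominal indices, concavity of the logarithm gives

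$$\log h^*(x_j)\ge\omega(\hat Q_j)\log g(Z_j)\ge\log g(Z_j)-Cn^{-1/6}(1+\|Y_j\|).$$

Using (9), $M-1-r=T\le N$ and $\ell\le0$, we obtain

$$\begin{aligned}B_i(P)&\ge\sum_{j\ne i}\log h^*(x_j)-T\log\mu-r\log\mathbb E_{P^n}h^*-o(N)\\&\ge N\big[\mathbb E\log g(Z)-\alpha'\ell(\theta)-o(1)\big].\end{aligned}$$

The bracket is bounded, and $N\ge(\gamma'-o(1))\sqrt n$. Thus (10) implies

$$\max\{0,B_i(P)\}\ge\sqrt n\Big[\sigma\theta-\sigma u+\gamma'K-\frac{\sigma^2}{2\alpha'\gamma'}\Big]-o(\sqrt n).$$

Adding $n$ times the first inequality of (6) cancels $\theta$:

$$\Omega(P)\ge nD(Q\|P_{\rm N})-\sqrt n\Big[\Gamma(\sigma,\alpha',\gamma')+\frac{\sigma^2}{2\alpha'\gamma'}\Big]-o(\sqrt n).$$

Take $\alpha'=\alpha$ if $\alpha<1$, and let $\alpha'\uparrow1$ otherwise. Take $\gamma'=\gamma$ if $\gamma<\infty$, and let $\gamma'\to\infty$ otherwise. By Lemma 1(a), the bracket tends to $\Gamma(\sigma,\alpha,\gamma)+\sigma^2/(2\alpha\gamma)$. Together with (7), this proves (12). ∎

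## Appendix C: Proof of Corollary 1

Hoeffding's inequality gives $\max_{i\in\mathcal B}\|\hat Q_i-P_{\rm A}\|=O_{\mathbb P}(\sqrt{(1+\log t)/n})$. The gradient of $J_r(\cdot,P_{\rm N})$ at $P_{\rm A}$ is $\log(P_{\rm A}/P_{\rm N})+O(1/r)$, and its Hessian is uniformly bounded nearby. Since $t\le r$ and $\log t=o(\sqrt n)$, we have, simultaneously for all $i\in\mathcal B$,

$$\Lambda_n(\hat Q_i)=\Lambda_n(P_{\rm A})+\sqrt{nV}\,\xi_i+o_{\mathbb P}(\sqrt n).$$

Here the $\xi_i$ are independent standardized sums of $n$ bounded i.i.d. variables.

Cramér's theorem [13, Ch. VIII], supplemented by Berry–Esseen for bounded $z$, gives

$$\mathbb P\{\xi_i\le-z\}=\Phi(-z)\exp\big(O((1+|z|)^3/\sqrt n)\big)$$

for $z$ bounded below with $z=o(\sqrt n)$.

Let $z_t=\Phi^{-1}((1-\varepsilon)^{1/t})$, which is $o(n^{1/4})$. A fixed shift of $z_t$ changes $\log\Phi(-z_t)$ by an amount of order $1+|z_t|$, whereas the error above is $o(1+|z_t|)$. Since $(1-\Phi(-z_t))^t=1-\varepsilon$, we obtain for every $\delta>0$

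$$\limsup F_n(n\lambda_n(\varepsilon)-\delta\sqrt n)<\varepsilon<\liminf F_n(n\lambda_n(\varepsilon)+\delta\sqrt n).\tag{15}$$

The assumptions give $\liminf\lambda_n(\varepsilon)>0$, so Theorem 1 applies. ∎

## Appendix D: Proof of Theorem 2

Let $\phi$ be valid and symmetric. We first show that, for some sequence $0<\epsilon_n\to0$,

$$\mathbb P\{i\in\phi\mid\hat Q_i=Q\}\le\epsilon_n\quad\text{whenever }i\in\mathcal B\text{ and }\Lambda_n(Q)\le n\lambda-\delta\sqrt n.\tag{16}$$

If $\gamma=\infty$, then (7) gives $\Lambda_n(Q)=nD(Q\|P_{\rm N})-\log M+o(\sqrt n)$, and Lemma 3 with $\mathcal D=\{i\}$ proves (16). Assume from now on that $\gamma<\infty$, so that $M=O(\sqrt n)$. As before, we may assume $\sigma(Q)\to\sigma$.

### 1) Change of measure

Let $\mathbf x=(x_j)_{j\in\mathcal N\cup\{i\}}$, and let $p(\mathbf x)$ be its law given $\hat Q_i=Q$. Let $\varphi(\mathbf x)$ be the conditional probability that $i\in\phi$, averaged over the other outliers.

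For $\mathcal A\subset\mathcal N$ with $|\mathcal A|=r$, let $p_{\mathcal A,P,P'}$ assign distribution $P$ to $\mathcal A\cup\{i\}$ and $P'$ to $\mathcal N\setminus\mathcal A$. Together with the other outliers, this is a configuration with $T$ outliers in which $i$ is nominal. By (1), $\sum_{\mathbf x}\varphi\,p_{\mathcal A,P,P'}\le e^{-n\lambda}$.

The maximum of $p_{\mathcal A,P,P'}(\mathbf x)$ over $(P,P')$ is attained at one of at most $(Mn+1)^{2k}$ pairs of pooled types. Therefore

$$\bar p(\mathbf x):=\binom Nr^{-1}\sum_{\mathcal A}\max_{P,P'}p_{\mathcal A,P,P'}(\mathbf x)\quad\text{satisfies}\quad\sum_{\mathbf x}\varphi\,\bar p\le(Mn+1)^{2k}e^{-n\lambda}.\tag{17}$$

### 2) A lower bound on $\bar p$

For real $y_j$ and weights $w_j\in[0,1]$ with $\sum_{j\in\mathcal N}w_j=r$, we have

$$\log\sum_{|\mathcal A|=r}e^{\sum_{j\in\mathcal A}y_j}\ge\sum_j\big(w_jy_j+H(w_j)\big)-\log(N+1).\tag{18}$$

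To see this, choose $b$ with $\sum_j\mathrm s(y_j+b)=r$. By Darroch's theorem [14], a sum of independent Bernoulli variables with integer mean has a mode at that mean. Thus

$$\sum_{|\mathcal A|=r}e^{\sum_{j\in\mathcal A}(y_j+b)}\ge\frac1{N+1}\prod_j(1+e^{y_j+b}).$$

The inequality $\log(1+e^z)\ge wz+H(w)$ now gives (18).

For such weights in $(0,1)$, put

$$Q^+=\frac1r\sum_jw_j\hat Q_j,\qquad Q^-=\frac1{N-r}\sum_j(1-w_j)\hat Q_j.$$

Both have full support on $\mathcal G_n$. In every term of $\bar p$, choose $P=(Q+rQ^+)/(r+1)$ and $P'=Q^-$, and apply (18) with $y_j=\log(P^n/P'^n)(x_j)$. Using $\binom Nr\le e^{NH(r/N)}$ and $p(\mathbf x)\le(n+1)^kQ^n(x_i)\prod_{j\in\mathcal N}P_{\rm N}^n(x_j)$, we get

$$\begin{aligned}\log\frac{p(\mathbf x)}{\bar p(\mathbf x)}\le{}&nJ_r(Q,Q^+)-nrD(Q^+\|P_{\rm N})-n(N-r)D(Q^-\|P_{\rm N})\\&+NH(r/N)-\sum_jH(w_j)+C\log n.\end{aligned}\tag{19}$$

### 3) Choice of weights

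Work on $\mathcal G_n$. If $\alpha=1$, take $w_j=r/N$. By (8) and (9), the right side of (19) is at most $nJ_r(Q,P_{\rm N})+o(\sqrt n)$.

If $\alpha<1$, fix $a\ge0$ and take $w_j=\mathrm s(aZ_j+b_n)$, with $b_n$ chosen so that the weights sum to $r$. Monotonicity and (9) give $b_n\to b(a)$. The functions $zw_a(z)$ and $H(w_a(z))$ are Lipschitz. Hence the vectors $Y^\pm=\sqrt n(Q^\pm-P_{\rm N})$ are bounded, and

$$\langle\psi,Y^+\rangle\to u(a),\qquad\langle\psi,Y^-\rangle\to-v(a),\qquad\frac1N\sum_jH(w_j)\to\mathbb EH(w_a(Z)).$$

A Taylor expansion and the Cauchy–Schwarz inequality give $nD(Q^\pm\|P_{\rm N})\ge\frac12\langle\psi,Y^\pm\rangle^2-o(1)$. By (8), the right side of (19) is thus at most

$$nJ_r(Q,P_{\rm N})-\sqrt n\,[\sigma u(a)-\gamma K(a)]+o(\sqrt n).$$

Choose $a$ so that the bracket is within $\delta/4$ of the supremum in (4).

In both cases, $\log(p/\bar p)\le n\lambda-\delta\sqrt n/2$ on $\mathcal G_n$. By (17),

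$$\mathbb P\{i\in\phi\mid\hat Q_i=Q\}\le\mathbb P(\mathcal G_n^c)+(Mn+1)^{2k}e^{-\delta\sqrt n/2}\to0.$$

This proves (16).

### 4) Combining the outliers

Let $p_i=\mathbb P\{\Lambda_n(\hat Q_i)\le n\lambda-\delta\sqrt n\}$. By independence and (16), every $\mathcal J\subseteq\mathcal B$ satisfies

$$\mathbb P\{\phi=\mathcal B\}\le\prod_{i\in\mathcal J}(1-p_i)+\epsilon_n\sum_{i\in\mathcal J}p_i.$$

Take $\mathcal J=\mathcal B$ if $\sum_{i\in\mathcal B}p_i\le\epsilon_n^{-1/2}$. Otherwise choose $\mathcal J$ with sum in $[\epsilon_n^{-1/2},\epsilon_n^{-1/2}+1]$, which makes the right side $o(1)$. In either case,

$$\mathbb P\{\phi=\mathcal B\}\le1-F_n(n\lambda-\delta\sqrt n)+o(1).$$

Since $\zeta(\phi)\ge1-\mathbb P\{\phi=\mathcal B\}-e^{-n\lambda}$, the first assertion follows. The second follows from (15), Corollary 1 and the monotonicity of $\zeta^*$ in $\lambda$. ∎

## Appendix E: Proof of Theorem 3

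Let $\eta_n=C_0\log n/n$ with $C_0$ sufficiently large. We use two facts.

**(i)** *Every index in $\mathcal I_{\eta_n}(\hat{\mathbf Q})$ is flagged.*

This holds because (2) with $\pi=1/2$ gives

$$S_i\ge n\min_{|\mathcal C|=T,\ i\notin\mathcal C}G_{\mathcal C}(\hat{\mathbf Q})-C\log n,\qquad S_0\ge nG_\emptyset(\hat{\mathbf Q})-C\log n.$$

**(ii)** *Given $\hat{\mathbf Q}=\mathbf Q$, every valid test satisfies $\phi\subseteq\mathcal I_{-\eta_n}(\mathbf Q)$ with probability at least $1-1/n$.*

Suppose $G_{\mathcal C}(\mathbf Q)\le\lambda_{\mathcal C}-\eta_n$. Consider the outlier set $\mathcal C$ with anomalous distributions $(Q_j)_{j\in\mathcal C}$ and nominal distribution $\bar Q_{\mathcal C}$. Under this configuration, the types $\mathbf Q$ have probability at least $(n+1)^{-Mk}e^{-nG_{\mathcal C}(\mathbf Q)}$. The law of the data given the types does not depend on the configuration, so (1) gives

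$$\mathbb P\{\phi\not\subseteq\mathcal C\mid\hat{\mathbf Q}=\mathbf Q\}\le(n+1)^{Mk}e^{-n\eta_n}.$$

A union bound over $\mathcal C$ proves (ii).

These facts imply

$$\mathbb P\{\mathcal B\not\subseteq\mathcal I_{-\eta_n}(\hat{\mathbf Q})\}-\frac1n-e^{-n\lambda}\le\zeta^*\le\zeta(\Psi_n)\le\mathbb P\{\mathcal B\not\subseteq\mathcal I_{\eta_n}(\hat{\mathbf Q})\}.$$

With probability $1-O(1/n)$, Hoeffding's inequality and a Taylor expansion give, for all $\mathcal C$,

$$G_{\mathcal C}(\hat{\mathbf Q})=G_{\mathcal C}(\mathbf P)+\sum_{j\notin\mathcal C}\langle\hat Q_j-P_j,\log(P_j/\bar P_{\mathcal C})\rangle+O(\log n/n).$$

After this linearization, the complements of the events above are convex sets of type vectors. For bounded i.i.d. vectors in fixed dimension, the Gaussian approximation of the normalized sum has error $O(n^{-1/2})$ uniformly over convex sets [15]. This proves the theorem. ∎

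## Appendix F: Proof of Theorem 4

Each feasible set in the theorem is a finite union of sets defined by constraints $F(\mathbf Q)\le z$. In each constraint $z>0$, and $F$ is continuous, convex and zero at $(P_{\rm N},\dots,P_{\rm N})$.

By compactness, relaxing all levels by $\eta\downarrow0$ changes the minimum by $o(1)$. Mixing a minimizer with $(P_{\rm N},\dots,P_{\rm N})$ gives strictly feasible points whose values approach the minimum. Such points can be approximated by types.

(a) Facts (i) and (ii) give

$$\Big(1-\frac1n\Big)\mathbb P\{\mathcal I_{-\eta_n}(\hat{\mathbf Q})\subsetneq\mathcal B\}\le\zeta^*\le\zeta(\Psi_n)\le\mathbb P\{\mathcal I_{\eta_n}(\hat{\mathbf Q})\subsetneq\mathcal B\}.$$

The type bounds and the continuity just noted prove (a).

(b) Condition (5) holds because $\Delta\ge M/2-t$. Fix $\kappa>0$ and work on $\mathcal H_n$. For $\|P-P_{\rm N}\|>\kappa$, Lemma 2 makes the expressions minimized in $S_0$ and in $S_i$, $i\in\mathcal B$, larger than any fixed multiple of $n$. For the remaining $P$, use (6), together with (2) for $U=P$ and $\pi=1/M$. We obtain

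$$\frac{S_i}n\ge D(\hat Q_i\|P_{\rm N})-C\kappa\quad(i\in\mathcal B),\qquad\frac{S_0}n\ge\sum_{i\in\mathcal B}\big(D(\hat Q_i\|P_{\rm N})-R\big)^+-C\kappa-o(1).$$

A false reject on $\mathcal H_n$ thus forces the outlier types into the feasible set relaxed by $C\kappa+o(1)$. Since $\mathbb P(\mathcal H_n^c)$ decays superexponentially, letting $\kappa\downarrow0$ proves achievability.

For the converse, take types converging to a strictly feasible point. Apply Lemma 3 with $\mathcal D=\{i\}$ if $D(Q_i\|P_{\rm N})<\lambda+R$ for some $i$, and with $\mathcal D=\mathcal B$ otherwise. Given the types on $\mathcal D$, a false reject has probability $1-o(1)$. The exponent is therefore at most $\sum_{i\in\mathcal B}D(Q_i\|P_i)$, which proves (b).

Finally, consider the original definitions with $M$ fixed and $t=T$. Replace outputs of $\Psi_n$ of size below $T$ by $\emptyset$. By (i), the resulting test rejects only if $|\mathcal I_{\eta_n}(\hat{\mathbf Q})|<T$.

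Conversely, the proof of (ii) shows that, with conditional probability at least $1-1/n$, a test valid under the original definitions has its output in $\{\mathcal C,\emptyset\}$ for every $\mathcal C\in\mathcal S$ with $G_{\mathcal C}(\hat{\mathbf Q})\le\lambda_{\mathcal C}-\eta_n$. If $|\mathcal I_{-\eta_n}(\hat{\mathbf Q})|<T$, these sets include $\emptyset$ or two different sets, so the output is $\emptyset$. The type bounds complete the proof. ∎
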